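# Limits on Representing the Outcomes of Procedures with Safe Scope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chirkova, Doyle and Reutter model data-transforming tools as black-box procedures and represent the possible results of a workflow by a scoped knowledge base. Their representation covers insert-only (safe-scope) procedures specified by full tgds, and they ask how far it extends. We answer this question, over static schemas, for every class of tgds that contains the copy tgds and is closed under giving atoms fresh relation names. Knowledge bases with finitely many tgds and egds, constants allowed, suffice exactly within three explicit maximal classes. First-order constraints suffice exactly within two maximal classes. For every other class, two fixed procedures already have an NP-complete set of outcomes. For an individual workflow, representability by tgds and egds is undecidable.

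We also show that no bounded number of intermediate states can describe the outcomes of all safe-scope workflows. In particular, over one fixed schema and for every $n$, some workflow of $n$ procedures with safe scope is equivalent to no shorter such workflow. For schema mappings given by source-to-target tgds, in contrast, two mappings are known to suffice.

## 1 Introduction

A tool that is known only through its specification can have many possible effects on a database. To reason about a workflow of such tools, one wants a finite description of all the databases it may produce, and a way to update that description when one more tool is run.

Chirkova, Doyle and Reutter [6] propose *scoped knowledge bases* (SKBs) for this purpose. An SKB lists facts that must be present, constraints that must hold, and the relations that may have grown. Their Theorems 1 and 2 concern procedures with safe scope whose postconditions are full tuple-generating dependencies (tgds). They leave open whether other languages admit such a representation, naming description logics and variants of Datalog as candidates. They also ask what happens when schemas can change.

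The difficulty is that a later procedure can hide the choices of an earlier one by inserting more tuples.

**Motivating example:** A hospital runs a procedure that imports lists of wards and assigns nurses to shifts. It guarantees
$$\begin{aligned}
\mathit{DayWard}(w)&\to\exists n\,(\mathit{Qualified}(w,n)\wedge \mathit{Day}(n)),\\
\mathit{NightWard}(w)&\to\exists n\,(\mathit{Qualified}(w,n)\wedge \mathit{Night}(n)),\\
\mathit{Day}(n)\wedge \mathit{Night}(n)&\to \mathit{Overtime}(n).
\end{aligned}$$
A second procedure may add further names to $\mathit{Day}$ and $\mathit{Night}$. An auditor then finds every nurse on both lists and $\mathit{Overtime}$ empty. This database is a possible outcome exactly when two disjoint sets of nurses cover the day wards and the night wards, which is an NP-complete question. Yet the three tgds are guarded, and they belong to the description logic $\mathcal{EL}$.

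### 1.1 Contributions

Our first result classifies all *languages*, meaning classes of tgds that contain the copy tgds and allow atoms to be given fresh relation names (Theorem 1).

- SKBs with tgds and egds represent all outcome sets exactly when the language lies within one of three maximal languages. One consists of the full tgds. Another contains all inclusion dependencies.
- First-order constraints suffice exactly within two maximal languages. Linear tgds, for example, admit first-order representations but not always representations by dependencies.
- Every remaining language has a two-procedure workflow whose outcome set is NP-complete and is not definable even in fixed-point logic with counting.

For individual workflows there is no such test: representability by an SKB is undecidable (Proposition 5).

One might try to save the representation by letting it refer to a bounded number of earlier database states. Our second main result rules this out, even if arbitrarily large dependencies may be imposed on each state (Theorem 2). It follows that workflows of procedures with safe scope form a strict hierarchy by length over a fixed schema (Corollary 1).

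Finally, one schema-altering procedure makes outcome sets NP-hard even when all tgds are full (Proposition 6).

**Structure of the Exposition.** Sections 2–4 assume static schemas, and Section 5 drops this assumption. Complete proofs are in the appendix.

### 1.2 Related Work

**Black-box procedures:** The framework was introduced in [7] and developed in [6]. Later accounts of it and of its data-readiness problem are [8,9]. Strong representation systems go back to [13], and were studied for data exchange in [2]. We know of no earlier classification or length hierarchy for the outcome sets of these procedures.

**Composition of schema mappings:** This is the closest body of results. Fagin, Kolaitis, Popa and Tan [12] show that full source-to-target tgds are closed under composition. They also show that the composition of two general mappings can be NP-complete, and derive inexpressibility from 3-colourability and a theorem of Dawar [10]. Proposition 4 follows that route. Arocena, Fuxman and Miller [3] prove closure for local-as-view tgds without repeated body variables, the analogue of part of Proposition 1. Nash, Bernstein and Melnik [15] prove undecidability results for the expressibility of compositions. Arenas, Fagin and Nash [1] show that any finite composition of mappings given by source-to-target tgds equals a composition of two.

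In those works the intermediate database has a schema of its own. Here it is a subinstance of the final database. Corollary 1 shows that the collapse of [1] has no counterpart in this setting.

**Techniques:** We use the Skolem chase [14], blocks of nulls and retractions as in [11], and closure under union and a bounded-size argument as in [5]. The split between tractable and hard languages resembles the roles of Horn and dual-Horn clauses in Schaefer's theorem [16].

## 2 Preliminaries

### 2.1 Instances and Constraints

A schema is a finite set of relation names, each of arity at least one. An instance is a finite set of facts over a countably infinite domain $D$, and $R^I$ is the content of $R$ in $I$. Atoms list all attributes of their relation.

A *tgd* has the form $\phi(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z)$. Its *body* $\phi$ and *head* $\psi$ are nonempty sets of atoms, every universal variable occurs in the body, and every existential variable occurs in the head. It is *full* if $\bar z$ is empty. An *egd* has an equality as its head. A *match* of a set of atoms in an instance is an assignment that sends all the atoms to facts of that instance.

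By a *dependency* we mean a tgd or egd that may contain constants and may have an empty body. First-order sentences may also contain constants, and are evaluated over the active domain.

### 2.2 Procedures and Knowledge Bases

A *step* is a pair $(\mathit{Scope},\Sigma)$ consisting of a set of relation names and a finite set of dependencies. An instance $J$ is an *outcome* of the step on $I$ if
$$I\subseteq J,\qquad J\models\Sigma,\qquad R^J=R^I\ \text{ for all }R\notin\mathit{Scope}.$$
A *run* of a sequence $w$ of $n$ steps on $I$ is a sequence $I=I_0,I_1,\dots,I_n$ in which $I_i$ is an outcome of step $i$ on $I_{i-1}$. The set of final instances of runs is $\mathit{outcomes}_w(I)$. Membership in this set is in NP for fixed $w$ and $I$, since a run consists of subinstances of its final instance.

A *procedure with safe scope* is a step in which $\Sigma$ is an acyclic set of constant-free tgds and $\mathit{Scope}$ is the set of relations in their heads. Acyclicity refers to the graph with edges from body relations to head relations. We specify such a procedure by its tgds, and call a sequence of them a *workflow*.

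These are the procedures of [6, Section 4.2]. That paper expresses the condition on relations outside the scope by one conjunctive query. We read it relation by relation, as its Proposition 5 does. The readings differ only when such a relation is empty.

An *SKB* is a triple $\mathcal K=(K,\Gamma,\mathit{Scope})$, where $K$ is an instance and $\Gamma$ is a finite set of dependencies. It represents the set $\mathit{rep}(\mathcal K)$ of outcomes of the single step $(\mathit{Scope},\Gamma)$ on $K$.

The tgds of [6] have no constants. The next example shows that its representation theorem needs them, so our proofs cover the full case as well.

**Example 1.** Let $I=\{R(a)\}$. Let $P_1$ have the tgds $Z(y)\to S(y)$ and $R(x)\wedge S(y)\to T(x,y)$, and let $P_2$ have the tgd $Z(x)\to R(x)$. Both $I$ and
$$J_1=\{R(a),R(b),S(c),T(a,c)\}$$
are outcomes. So any SKB for the outcome set has $K\subseteq I$ and has $R,S,T$ in its scope. If it had no constants in $\Gamma$, it would also represent the isomorphic instance $J_2=\{R(a),R(b),S(c),T(b,c)\}$, which is not an outcome.

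## 3 Representing the outcomes of procedures

### 3.1 Languages of Tgds

A *copy tgd* has the form $R(x_1,\dots,x_k)\to S(y_1,\dots,y_l)$, where $R\ne S$, the $x_i$ are distinct, and each $y_j$ is one of them.

**Definition 1.** A *language* is a set $L$ of constant-free tgds that contains all copy tgds and is closed under replacing the relation names of the atoms of a tgd by pairwise distinct names of the same arities. An *$L$-workflow* is a workflow, over any schema, that uses only tgds from $L$.

Full, linear and guarded tgds each form a language.

A representation system is *strong* for $L$ if applying an $L$-procedure to a representable set gives a representable set. We also require single instances to be representable. Some class of SKBs is strong for $L$ exactly when every outcome set of an $L$-workflow has an SKB: necessity follows by induction, and for sufficiency one takes the SKBs of these outcome sets.

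Link two head atoms of a tgd if they share an existential variable, and call the connected components *pieces*. A tgd is equivalent to the set of tgds that have the same body and one of its pieces as head. Five properties govern the classification.

| A tgd is | if | Example |
|---|---|---|
| *existential* | it has an existential variable | $R(x)\to\exists z\,S(z)$ |
| *wide* | a head atom contains an existential variable and a different variable | $R(x)\to\exists z,z'\,S(z,z')$ |
| *anchored* | a head atom contains an existential and a universal variable | $R(x)\to\exists z\,S(x,z)$ |
| *selecting* | a body atom repeats a variable | $R(x,x)\to S(x)$ |
| *joining* | two body atoms share a variable, or both share variables with one piece | $R(x)\wedge S(y)\to T(x,y)$ |

Anchored tgds are wide, and wide tgds are existential. Copy tgds have none of the five properties.

### 3.2 The Classification

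**Theorem 1.** *Let $L$ be a language.*

1. *Every outcome set of an $L$-workflow is represented by an SKB if and only if at least one of the following holds:*
   - *(a) no tgd of $L$ is existential;*
   - *(b) no tgd of $L$ is joining or selecting;*
   - *(c) no tgd of $L$ is joining or wide.*
2. *If $L$ has no anchored tgd, or has no joining tgd, then every outcome set of an $L$-workflow is first-order definable.*
3. *If $L$ has an anchored tgd and a joining tgd, then some $L$-workflow of two procedures has an outcome set that is NP-complete and not first-order definable.*

Conditions (a)–(c) describe three pairwise incomparable maximal languages.

**Example 2.** Start from the empty instance. Let $P_1$ have the tgds $Z(x)\to V(x)$, $V(x)\to\exists y\,R(x,y)$ and $R(x,y)\to S(y)$, and let $P_2$ have $Z(x)\to R(x,x)$. The outcomes are the instances with $Z$ empty that satisfy
$$V(x)\to\exists y\,(R(x,y)\wedge S(y)).$$
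If the third tgd of $P_1$ is replaced by $R(x,x)\to S(x)$, the condition becomes
$$V(x)\to\exists y\,\bigl(R(x,y)\wedge(x\ne y\vee S(x))\bigr).$$

Theorem 1 follows from four propositions. We begin with the two positive ones.

**Proposition 1.** *If $L$ satisfies (a), (b) or (c), then $\mathit{outcomes}_w(I)$ is represented by an SKB for every $L$-workflow $w$ and instance $I$.*

In these cases an outcome is recognized by a homomorphism from a suitable chase. The chase splits into blocks of bounded size, which finitely many tgds can check.

**Proposition 2.** *If a workflow $w$ has no anchored tgd, or has no joining tgd, then $\mathit{outcomes}_w(I)$ is first-order definable for every $I$.*

After a bounded number of guesses, it suffices to test a least run in the first case and a greatest run in the second.

A language that fails all of (a)–(c) satisfies the hypothesis of the next result.

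**Proposition 3.** *Suppose that $L$ has an existential tgd and a joining tgd, or has a wide tgd and a selecting tgd. Then some $L$-workflow of two procedures has an outcome set, on the empty instance, that no SKB represents.*

**Proposition 4.** *Suppose that $L$ has an anchored tgd and a joining tgd. Then some $L$-workflow of two procedures has an outcome set, on the empty instance, that is NP-complete and not definable in $C^\omega_{\infty\omega}$ with finitely many constants.*

Here $C^\omega_{\infty\omega}$ is finite-variable infinitary logic with counting. It contains first-order logic and fixed-point logic with counting. The proof shows that any anchored tgd can make the choices of the motivating example, and that any joining tgd can detect a conflict between them.

### 3.3 Individual Workflows

A particular workflow may have an SKB even when its language does not guarantee one. This leads to the following problem.

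> **REPRESENTABILITY**
> **Input:** An instance $I$ and a workflow $w$.
> **Question:** Does some SKB represent $\mathit{outcomes}_w(I)$?

**Proposition 5.** *REPRESENTABILITY is undecidable, even for workflows of two procedures with safe scope.*

The reduction is from finite implication of tgds.

## 4 The length of workflows

An SKB is an instance followed by one step. A natural extension allows a fixed number $m$ of steps over the same schema, so that the description can refer to $m-1$ intermediate states. Two steps already describe the outcome sets of Propositions 3 and 4. However, no fixed number works in general.

Let $\mathcal S$ consist of unary relations $Z,A,\mathit{Err}$ and a ternary relation $T$, and let $I^*=\{Z(o)\}$ for a value $o$.

**Theorem 2.** *For every $h\ge1$ there is a workflow $w_h$ of $5^{h-1}$ procedures with safe scope over $\mathcal S$, without anchored tgds, with the following property. If a sequence of $m$ steps over $\mathcal S$, applied to some instance, has the outcome set $\mathit{outcomes}_{w_h}(I^*)$, then*
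$$m\ \ge\ \frac{(5/4)^h}{20\,(3h+1)}.$$

The competing steps may use cyclic tgds, egds and constants, with no limit on their size. The obstacle is also separate from NP-hardness, since each of these outcome sets is first-order definable by Proposition 2.

The proof uses an instance with $3h+1$ facts. It has at least $5^{h-1}$ pairwise homomorphically inequivalent connected subinstances, but all its connected subinstances lie on at most $4^{h+1}$ chains of the homomorphism order. A long workflow can demand the inequivalent subinstances one after another, and so needs many copies of the instance. Each step of a competitor can make at most one copy per chain indispensable.

For procedures with safe scope, the separation holds at every length.

**Corollary 1.** *For every $n\ge1$ there is a workflow of $n$ procedures with safe scope over $\mathcal S$ such that no shorter workflow of such procedures has the same outcomes on $I^*$.*

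## 5 Procedures over dynamic schemas

Under the dynamic semantics of [6, Section 7], an outcome may have any schema that contains the attributes mentioned in the postconditions. A relation outside the scope keeps its attributes and its projection onto them, but may gain attributes. A relation in the scope of a safe-scope procedure keeps its tuples, and hence keeps its arity if it is nonempty. A *safe schema-alteration* has empty scope and only requires certain attributes to be present afterwards.

**Proposition 6.** *Under the dynamic semantics, the outcome set of the workflow of Proposition 4 remains NP-hard. There is also a fixed sequence with an NP-hard outcome set that consists of one safe schema-alteration and three safe-scope procedures with full tgds.*

Thus, unless P = NP, no exact representation system for either class of procedures has a polynomial-time membership test for each fixed representative. In the second case, the new attribute plays the role of the anchored variable.

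## 6 Conclusions

The representation of [6] extends beyond full tgds, with exactly two further maximal languages. A language with both anchored and joining tgds has no first-order representation system. For arbitrary procedures with safe scope, no bounded number of intermediate states suffices either.

Two questions remain. Theorem 2 gives a lower bound of $n^{1/8}$ general steps for certain long workflows of $n$ procedures, and we do not know whether it can be made linear. We also do not know whether the length hierarchy is infinite for workflows of linear tgds when general steps are allowed as competitors.

## References

1. M. Arenas, R. Fagin, A. Nash. Composition with target constraints. *Logical Methods in Computer Science* 7(3:13), 2011.
2. M. Arenas, J. Pérez, J. L. Reutter. Data exchange beyond complete data. *J. ACM* 60(4), 2013.
3. P. C. Arocena, A. Fuxman, R. J. Miller. Composing local-as-view mappings: closure and applications. *ICDT*, 2010.
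4. A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. *Theoretical Computer Science* 410(18), 2009.
5. B. ten Cate, P. G. Kolaitis. Structural characterizations of schema-mapping languages. *ICDT*, 2009.
6. R. Chirkova, J. Doyle, J. L. Reutter. Assessing achievability of queries and constraints. arXiv:1712.03438, 2017.
7. R. Chirkova, J. Doyle, J. L. Reutter. A framework for assessing achievability of data-quality constraints. arXiv:1703.09141, 2017.
8. R. Chirkova, J. Doyle, J. L. Reutter. The data readiness problem for relational databases. *AMW*, CEUR Workshop Proceedings 2100, 2018.
9. R. Chirkova, J. Doyle, J. L. Reutter. Ensuring data readiness for quality requirements with help from procedure reuse. *J. Data and Information Quality* 13(3), 2021.
10. A. Dawar. A restricted second order logic for finite structures. *Information and Computation* 143(2), 1998.
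11. R. Fagin, P. G. Kolaitis, L. Popa. Data exchange: getting to the core. *ACM TODS* 30(1), 2005.
12. R. Fagin, P. G. Kolaitis, L. Popa, W.-C. Tan. Composing schema mappings: second-order dependencies to the rescue. *ACM TODS* 30(4), 2005.
13. T. Imieliński, W. Lipski. Incomplete information in relational databases. *J. ACM* 31(4), 1984.
14. B. Marnette. Generalized schema-mappings: from termination to tractability. *PODS*, 2009.
15. A. Nash, P. A. Bernstein, S. Melnik. Composition of mappings given by embedded dependencies. *ACM TODS* 32(1), 2007.
16. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
17. M. Y. Vardi. The implication and finite implication problems for typed template dependencies. *JCSS* 28(1), 1984.

## A Proofs and Additional Results

### A.1 Two lemmas about runs

Fix an instance $I$ and a workflow $w=P_1,\dots,P_n$. Call a relation *open* if it is in the scope of some $P_i$. Call $J$ *admissible* if $I\subseteq J$ and $J$ agrees with $I$ on all other relations. Admissibility is first-order definable.

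For each relation $R$ we introduce *versions*. The name $R\langle0\rangle$ is new. For $i\ge1$, the name $R\langle i\rangle$ is new if $R$ is in the scope of $P_i$, and equals $R\langle i-1\rangle$ otherwise. For an instance $K$, let $K\langle i\rangle$ be the result of renaming every $R$ to $R\langle i\rangle$.

Let $\Sigma^*$ contain, for each $i$:

- the tgds of $P_i$, split into pieces, with every $R$ renamed to $R\langle i\rangle$;
- the copy tgd $R\langle i-1\rangle(\bar x)\to R\langle i\rangle(\bar x)$ for every $R$ in the scope of $P_i$.

This set is acyclic, because every edge either leads to a version introduced later or is an edge of $P_i$ between two versions introduced at step $i$. No $R\langle0\rangle$ occurs in a head. If the tgds of $w$ all lack one of the five properties, so do those of $\Sigma^*$.

If there is no joining tgd, the body atoms of each $\sigma\in\Sigma^*$ have pairwise disjoint variables, and one of them contains all universal variables of the head. We fix such an atom and call it $g_\sigma$.

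For admissible $J$, put $\mathrm{Lo}(J)=I\langle0\rangle\cup J\langle n\rangle$. Let $\mathrm{Up}(J)$ interpret $R\langle0\rangle$ as $R^I$ and every other version of $R$ as $R^J$.

**Lemma 1.** *An instance $J$ is in $\mathit{outcomes}_w(I)$ if and only if it is admissible and some $M\models\Sigma^*$ satisfies $\mathrm{Lo}(J)\subseteq M\subseteq\mathrm{Up}(J)$.*

*Proof.* The equations $R\langle i\rangle^M=R^{I_i}$ translate between runs and such instances $M$. Shared version names express the scope condition, the copy tgds express $I_{i-1}\subseteq I_i$, and the other tgds are the postconditions. Given these, the two bounds say that $I_0=I$ and $I_n=J$. ∎

The second lemma applies to arbitrary steps, and in particular to SKBs.

**Lemma 2.** *Let $I_0,\dots,I_m$ be a run of a sequence of steps. Let $V$ be a set of values that occur neither in $I_0$ nor as constants of the steps. Obtain $I_i'$ from $I_i$ by deleting the facts that contain a value in $V$. Suppose that for every $i$ some map $r_i:D\to D$ fixes all values outside $V$ and satisfies $r_i(I_i)\subseteq I_i'$. Then $I_0',\dots,I_m'$ is also a run on $I_0$.*

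*Proof.* We have $I_0'=I_0$, and deletion preserves the inclusions and scope conditions. A match in $I_i'$ of a body from step $i$ is also a match in $I_i$, and uses no value in $V$. For an egd, the equality therefore holds. For a tgd, the head has a witness in $I_i$. The map $r_i$ moves it into $I_i'$ while fixing the match and the constants. ∎

### A.2 Proof of Proposition 1

In each $\sigma\in\Sigma^*$, replace every existential variable $z$ by a term $f_{\sigma,z}(\bar y)$, where $\bar y$ lists the universal variables of the head. For an instance $F$, let $\mathrm{Ch}(F)$ be the closure of $I\langle0\rangle\cup F\langle n\rangle$ under the resulting rules. Terms that are not in $D$ are *nulls*.

By acyclicity, terms and derivation trees have depth bounded independently of $F$. So there is a number $k_0$ such that every fact of $\mathrm{Ch}(F)$ lies in $\mathrm{Ch}(F')$ for some $F'\subseteq F$ with $|F'|\le k_0$.

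A set of chase facts is *realized* in $J$ if some map $\eta$ from terms to $D$, the identity on $D$, sends it into $J$ once version marks are erased.

**Claim 1.** *An admissible $J$ is an outcome if and only if $\mathrm{Ch}(J)$ is realized in $J$.*

Given $M$ from Lemma 1, interpret the function symbols by choosing witnesses in $M$ wherever they exist. Evaluation of terms then maps $\mathrm{Ch}(J)$ into $M\subseteq\mathrm{Up}(J)$, and so realizes it.

Conversely, let $\eta$ realize $\mathrm{Ch}(J)$ and put $M=\eta(\mathrm{Ch}(J))$. Then $\mathrm{Lo}(J)\subseteq M\subseteq\mathrm{Up}(J)$. To prove $M\models\Sigma^*$, it suffices to lift each match $\nu$ of a body in $M$ to a match $\nu'$ in $\mathrm{Ch}(J)$ with $\eta\circ\nu'=\nu$. The image of the head produced by $\nu'$ is then a witness.

In case (a) there are no nulls, so $\nu'=\nu$ works. In cases (b) and (c), body atoms have disjoint variables and can be lifted separately. For a body atom $B$, choose a fact of $\mathrm{Ch}(J)$ that $\eta$ maps to $\nu(B)$. We must show that $B$ matches this fact.

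- In case (b) this holds because $B$ repeats no variable.
- In case (c), a head in $\Sigma^*$ either has one existential variable and no other variable, or is a single atom with all its variables in $g_\sigma$. By induction, every chase fact either has no null or has the same null in all positions. In the first case the chosen fact is $\nu(B)$ itself. In the second it is matched by every atom of its relation.

This proves Claim 1.

Link two chase facts if they have a null argument in common, and call the connected components *blocks*.

**Claim 2.** *There is a number $k_1$, independent of $F$, that bounds the size of every block of $\mathrm{Ch}(F)$.*

In case (a), blocks are single facts. Otherwise there is no joining tgd. Define the *root* of a null $f(\bar t)$ to be $\bar t$ if $\bar t$ contains no null, and to be the root of the first null in $\bar t$ otherwise. The length of a root is at most the largest arity.

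We show that in every fact containing a null, all null arguments have one root $\bar r$, and all arguments are terms over the values in $\bar r$. When $\sigma$ fires, the tuple $\bar t$ passed to its head comes from the single fact matched by $g_\sigma$. The new facts have arguments from $\bar t$ or of the form $f(\bar t)$. If $\bar t$ has no null, the assertion holds with root $\bar t$. If it has one, the assertion is inherited from the matched fact.

Hence a block with nulls consists of terms of bounded depth over a single root. There are only boundedly many such terms, which proves Claim 2.

Put $k=k_0k_1$. Every block of $\mathrm{Ch}(J)$ lies in $\mathrm{Ch}(F)$ for some $F\subseteq J$ with $|F|\le k$. Distinct blocks share no null argument, so their realizations can be combined. Thus $\mathrm{Ch}(J)$ is realized in $J$ whenever all these sets $\mathrm{Ch}(F)$ are.

For every instance $F$ with at most $k$ facts, form the tgd with body $F$ and head $\mathrm{Ch}(F)$, with version marks erased. Values of $I$ stay constants, other values become universal variables, and nulls become existential variables. Omit the tgd if its head is empty. Up to renaming variables, this gives a finite set $\Gamma$.

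An admissible $J\models\Gamma$ realizes $\mathrm{Ch}(F)$ for all $F\subseteq J$ with $|F|\le k$, so it is an outcome. Conversely, let $J$ be an outcome and let $\mu$ match a body $F$ in $J$. Applying $\mu$ inside terms maps $\mathrm{Ch}(F)$ into $\mathrm{Ch}(J)$. Composing with a realization of $\mathrm{Ch}(J)$ gives a witness for the head. So the SKB with instance $I$, constraints $\Gamma$ and the open relations as scope represents $\mathit{outcomes}_w(I)$. ∎

### A.3 Proof of Proposition 2

We express the condition of Lemma 1 for admissible $J$.

**No anchored tgd.** Every tgd in $\Sigma^*$ is either full or has no universal variable in its head. Let $\Delta$ be the set of those of the second kind. Choose $\Delta'\subseteq\Delta$ and values $\bar a$ of $J$ for the head variables of the tgds in $\Delta'$. Let $M(\Delta',\bar a)$ be the least instance that contains $\mathrm{Lo}(J)$ and these instantiated heads and satisfies the full tgds of $\Sigma^*$.

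We claim that $J$ is an outcome exactly when, for some choice, $M(\Delta',\bar a)\subseteq\mathrm{Up}(J)$ and no body from $\Delta\setminus\Delta'$ has a match in $M(\Delta',\bar a)$. Such an instance is a model as required by Lemma 1. Conversely, given a model $M$ from that lemma, let $\Delta'$ consist of the tgds of $\Delta$ whose bodies have a match in $M$, and take their witnesses $\bar a$ in $M$. Then $M(\Delta',\bar a)\subseteq M$, and both conditions hold.

By acyclicity, unfolding the full tgds defines each relation of $M(\Delta',\bar a)$ from $J$ by a first-order formula with parameters $\bar a$. Quantifying over $\bar a$ and taking the disjunction over $\Delta'$ gives the sentence.

**No joining tgd.** Let $N$ be a set of body atoms of $\Sigma^*$. Call $\sigma$ *active* if none of its body atoms is in $N$. Call $M\subseteq\mathrm{Up}(J)$ *$N$-good* if no atom of $N$ has a match in $M$, and $M$ satisfies $g_\sigma\to\mathrm{head}(\sigma)$ for every active $\sigma$.

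Every $N$-good instance satisfies $\Sigma^*$. Conversely, a model $M\subseteq\mathrm{Up}(J)$ of $\Sigma^*$ is $N$-good for the set $N$ of atoms without a match in $M$. Indeed, body atoms have disjoint variables, so for active $\sigma$ every match of $g_\sigma$ extends to the whole body.

Construct $M_N\subseteq\mathrm{Up}(J)$ by visiting the versions in reverse topological order. Discard a fact if an atom of $N$ matches it. Also discard it if $g_\sigma$ matches it for an active $\sigma$ and the corresponding head has no witness among the facts already kept.

The instance $M_N$ is $N$-good. Induction along this order shows that it contains every $N$-good instance and that its relations are first-order definable from $J$. Finally, $J$ is an outcome exactly when $\mathrm{Lo}(J)\subseteq M_N$ for one of the finitely many sets $N$. ∎

### A.4 Gadgets for the lower bounds

Let $\Sigma\subseteq L$ be finite and acyclic, and divide its relations into *visible* and *hidden* ones. Let $Z$ be a new unary relation. Define two procedures:

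- $P_1$ has the tgds of $\Sigma$, and $Z(x)\to R(x,\dots,x)$ for every relation $R$ of $\Sigma$.
- $P_2$ has $Z(x)\to R(x,\dots,x)$ for every hidden $R$.

An instance $J$ with $Z^J=\emptyset$ is an outcome of $P_1,P_2$ on the empty instance exactly when it has a *certificate*: a subinstance that satisfies $\Sigma$ and agrees with $J$ on the visible relations.

The empty instance is an outcome. Hence any SKB for this outcome set has an empty instance, and its scope contains every relation that is nonempty in some outcome.

Whenever a gadget takes a tgd from $L$, its atoms receive fresh, pairwise distinct relation names. Fix a finite set $U$ of values and a value $c$, which may belong to $U$.

**Choice gadget.** Take an existential tgd $\alpha$, a head atom $H$, and an existential variable $z$ of $H$. In the *indexed* form of the gadget we also fix a universal variable $x$ of $H$, so $\alpha$ must be anchored. Add a copy tgd that projects the relation of $H$, at a position of $z$, into a unary relation $X$. The body relations of $\alpha$ are visible. Its head relations and $X$ are hidden.

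The data of the gadget is a family $(S_p)$ of nonempty subsets of $U$, indexed by distinct values $p$. In the *plain* form the family has one member. For $u\in S_p$, let $\nu_{p,u}$ send $z$ to $u$, send $x$ to $p$ in the indexed form, and send every other variable to $c$. Put into $J$ the body and head of $\alpha$ under every $\nu_{p,u}$, and the facts $X(u)$ for $u\in U$.

**Lemma 3.** *The possible contents of $X$ in certificates for this gadget are exactly the subsets of $U$ that meet every $S_p$.*

*Proof.* Each body atom has its own relation, so the matches of the body are exactly the restrictions of the assignments $\nu_{p,u}$. For each $p$, a certificate must therefore contain a fact $\nu_{p,u}(H)$ with $u\in S_p$. The copy tgd puts $u$ into $X$. Conversely, if $X_0\subseteq U$ meets every $S_p$, keep the head facts of the assignments $\nu_{p,u}$ with $u\in X_0$, and let $X$ be $X_0$. ∎

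**Conflict gadget.** Take a joining tgd $\beta$. If two of its body atoms share a variable, call them $B_1,B_2$ (the *shared* case). Otherwise choose distinct body atoms $B_1,B_2$ containing variables $x_1,x_2$, respectively, that occur in one piece (the *product* case). Let $R_1,R_2$ be their relations. Add the copy tgds
$$X(x)\to R_1(x,\dots,x),\qquad Y(x)\to R_2(x,\dots,x).$$
The relations $R_1,R_2$ are hidden, and the other relations of $\beta$ are visible. In $J$, both $R_1$ and $R_2$ consist of the tuples $(u,\dots,u)$ for $u\in U$.

In the shared case, the other body relations consist of these tuples too, and the head relations are empty.

In the product case, every other body relation contains only $(c,\dots,c)$. For each pair $u\ne u'$ in $U$, take a new value $e_{u,u'}$. Put into $J$ the head of $\beta$ under the assignment that sends the variables of $B_1$ to $u$, those of $B_2$ to $u'$, the other universal variables to $c$, and all existential variables to $e_{u,u'}$.

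**Lemma 4.** *Given contents $X_0,Y_0\subseteq U$ of $X$ and $Y$ extend to a certificate for this gadget if and only if $X_0\cap Y_0=\emptyset$.*

*Proof.* If the sets are disjoint, keep in $R_1,R_2$ only the tuples required by the copy tgds. In the shared case the body has no match. In the product case every match comes from a pair $u\ne u'$, whose head is present.

Now let $u\in X_0\cap Y_0$. In the shared case, sending all variables to $u$ matches the body, and the head fails. In the product case there is a match sending both $x_1$ and $x_2$ to $u$. In a witness for their piece, each atom would be mapped to its own image under the assignment of some pair $v\ne v'$. Atoms sharing an existential variable would use the same pair, since $e_{v,v'}$ determines it. One pair would thus serve the whole piece. This gives $v=u=v'$, a contradiction. ∎

### A.5 Proof of Proposition 3

**An existential and a joining tgd.** Combine a plain choice gadget for the single set $U$ with a conflict gadget, and make $Y$ visible. Write $J[Y_0]$ for the resulting instance when $Y$ has content $Y_0\subseteq U$. By Lemmas 3 and 4, it is an outcome exactly when $Y_0\ne U$. The workflow does not depend on $U$.

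Suppose that an SKB with constraints $\Gamma$ represents the outcomes. Choose $|U|\ge2$ larger than the number of atoms in any body of $\Gamma$. Every match of such a body in $J[U]$ misses some fact $Y(u)$. It thus lies in the outcome $J[U\setminus\{u\}]\subseteq J[U]$, where its head is satisfied. Hence $J[U]\models\Gamma$.

Every relation that is nonempty in $J[U]$ is nonempty in an outcome, and so lies in the scope. The SKB therefore represents $J[U]$, a contradiction.

**A wide and a selecting tgd.** Use a plain choice gadget for the single set $U$, choosing $H$ to contain $z$ and another variable $z'$. Take a selecting tgd $\gamma$ whose body atom $B$, with relation $R$, has the same variable in positions $i\ne j$. Add a copy tgd from the relation of $H$ to $R$ that writes the value at a position of $z$ into position $i$, and the value at a position of $z'$ into all other positions.

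Make $R$ hidden and the other relations of $\gamma$ visible. Extend the instance of the choice gadget to an instance $J_U$ as follows:

- For each $u\in U$, the relation $R$ contains the tuple with $u$ in position $i$ and $c$ elsewhere.
- Every other body relation of $\gamma$ contains $(c,\dots,c)$.
- The head relations of $\gamma$ are empty.

The instance $J_{\{c\}}$ is not an outcome, because a certificate must contain $R(c,\dots,c)$ and then violates $\gamma$. For $u\ne c$, the instance $J_{\{c,u\}}$ is an outcome: keep only the hidden facts belonging to $u$, so that $B$ has no match.

Given an SKB for the outcomes, choose $u$ outside its constants. Deleting the facts containing $u$ from $J_{\{c,u\}}$ leaves $J_{\{c\}}$, and the map $u\mapsto c$ sends the former into the latter. By Lemma 2, the SKB represents $J_{\{c\}}$, a contradiction. ∎

### A.6 Proof of Proposition 4

Combine two indexed choice gadgets, one for $X$ and one for $Y$, with a conflict gadget. This fixes the workflow.

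Given a graph $G$ with vertex set $V$ and at least one edge, let $U=V\times\{1,2,3\}$. The family for $X$ has the set $\{v\}\times\{1,2,3\}$ for each vertex $v$, indexed by $v$. The family for $Y$ has the set $\{(v,i),(v',i)\}$ for each ordered pair of adjacent vertices and each colour $i$, indexed by $(v,v',i)$. Call the resulting instance $J_G$.

By Lemmas 3 and 4, $J_G$ is an outcome exactly when there are disjoint sets $X_0,Y_0\subseteq U$ meeting all members of their respective families. A proper 3-colouring gives such a pair: let $X_0$ contain each vertex with its colour, and let $Y_0=U\setminus X_0$. Conversely, choose for every $v$ a colour $i$ with $(v,i)\in X_0$. Adjacent vertices receive different colours, since $Y_0$ is disjoint from $X_0$ and meets every set $\{(v,i),(v',i)\}$.

This proves NP-hardness. Membership in NP was noted in Section 2.2.

For the last assertion we use two known facts [10,4]: 3-colourability of finite graphs is not definable in $C^\omega_{\infty\omega}$, and the preimage of a class definable in this logic under a first-order interpretation is again definable. The map $G\mapsto J_G$ is such an interpretation. Its values are tuples of at most two vertices carrying one of finitely many tags, and its facts are determined by tags, equality and adjacency. The values can be chosen to avoid any finite set of constants. A definition of the outcome set would therefore give one of 3-colourability. ∎

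### A.7 Proof of Proposition 5

The following problem is undecidable [17]. Given a finite set $\Theta$ of constant-free tgds and another such tgd $\theta$, all over a single relation $T$, does every finite model of $\Theta$ satisfy $\theta$?

Write $\theta$ as $\phi(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z)$, where $\bar x=x_1,\dots,x_r$ lists all body variables. Choose distinct values $\bar c$ and put $I=\phi(\bar c)\cup\{C(\bar c)\}$. Let $T'$ and $X$ be new relations of the same arity as $T$. Obtain $\Theta'$ from $\Theta$ by replacing $T$ with $T'$ in heads. Consider the tgds
$$\begin{aligned}
&(1)\quad C(\bar x)\wedge\psi(\bar x,\bar z)\to \mathit{Goal}(x_1),\\
&(2)\quad C(\bar x)\to\exists\bar y\,(T'(\bar y)\wedge X(\bar y)),\\
&(3)\quad C(\bar x)\wedge X(\bar y)\wedge T(\bar y)\to \mathit{Goal}(x_1),\\
&(4)\quad T'(\bar y)\to X(\bar y).
\end{aligned}$$
Let $P_1$ have $\Theta'$, the tgd $Z(x)\to T(x,\dots,x)$, and (1)–(3). Let $P_2$ have (4). Both sets are acyclic. Put
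$$\mathcal K=\bigl(I,\ \Theta'\cup\{(1),(2),(4)\},\ \{T,T',X,\mathit{Goal}\}\bigr).$$

The outcomes are exactly those $J\in\mathit{rep}(\mathcal K)$ for which
$$\mathit{Goal}(c_1)\in J\quad\text{or}\quad T'^J\not\subseteq T^J. \tag{$*$}$$
Indeed, $P_2$ changes only $X$, so every outcome is in $\mathit{rep}(\mathcal K)$, and (2) and (3) give $(*)$. Conversely, obtain the intermediate instance from $J$ by restricting $X$ to one tuple of $T'^J$, chosen outside $T^J$ if possible.

Suppose that the implication holds. If $J\in\mathit{rep}(\mathcal K)$ has $T'^J\subseteq T^J$, then $T^J$ satisfies $\Theta$ and hence $\theta$, so (1) gives $\mathit{Goal}(c_1)$. Thus $(*)$ is automatic and $\mathcal K$ represents the outcomes.

Suppose that the implication fails. Take a finite relation $t\models\Theta$ and a match $\mu$ of $\phi$ that does not extend to $\psi$. Choose a surjection $\pi$ from a finite set containing $\bar c$ onto the values of $t$, with $\pi(\bar c)=\mu(\bar x)$. The relation $t'=\pi^{-1}(t)$ satisfies $\Theta$, because witnesses lift along $\pi$. It contains $\phi(\bar c)$ and has no match of $\psi(\bar c,\bar z)$.

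Let $K$ contain $C(\bar c)$, interpret $T,T',X$ as $t'$, and have no other facts. Then $K\in\mathit{rep}(\mathcal K)$, but $K$ fails $(*)$. For any tuple $\bar e$ of distinct new values, $K\cup\{T'(\bar e),X(\bar e)\}$ is an outcome. It maps into $K$ by sending $\bar e$ to a tuple of $t'$. If an SKB represented the outcomes, we could choose $\bar e$ outside its instance and constants. Lemma 2 would then show that it represents $K$, a contradiction. ∎

### A.8 Proof of Theorem 2

**The gadget.** Let $G$ have distinct values $u_0,\dots,u_h$, $d_1,\dots,d_h$ and $t_1,\dots,t_h$. It contains $A(u_0)$ and, at each *level* $j=1,\dots,h$, the three facts
$$a_j=T(u_{j-1},u_j,d_j),\qquad b_j=T(u_{j-1},t_j,u_j),\qquad \ell_j=T(t_j,t_j,t_j).$$
We call $\ell_j$ a *loop*. A *letter* is one of the five sets
$$\{a\},\quad\{b\},\quad\{b,\ell\},\quad\{a,b\},\quad\{a,b,\ell\}.$$
For a word $x$ of $h$ letters, let $G(x)$ consist of $A(u_0)$ and, for each $j$, the facts of level $j$ named by $x_j$.

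In this proof, facts are linked when they share a value, and a homomorphism is any map of values that preserves facts. Each $G(x)$ is connected. Let $W$ be the set of the $n=5^{h-1}$ words whose last letter is $\{a,b\}$.

**Lemma 5.** *If $x,y\in W$ and there are homomorphisms in both directions between $G(x)$ and $G(y)$, then $x=y$.*

*Proof.* We first show that every homomorphism $f$ from $G(x)$ to itself is the identity. It fixes $u_0$ because of $A(u_0)$. Suppose it fixes $u_{j-1}$. The facts with first argument $u_{j-1}$ are among $a_j,b_j$. If only one is present, it is mapped to itself. If both are present, then $a_j$ forces $f(u_j)\in\{u_j,t_j\}$ and $b_j$ forces $f(u_j)\in\{u_j,d_j\}$. So $f(u_j)=u_j$, and both facts are mapped to themselves. In either case $f$ fixes all values of level $j$, and the induction continues.

The same holds for $G(y)$, so the two given homomorphisms are mutually inverse isomorphisms.

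The first arguments of $T$-facts other than loops are $u_0,\dots,u_{h-1}$. For $1\le j<h$, the value $u_j$ is the only one of these that occurs in the second or third position of a fact starting with $u_{j-1}$. An isomorphism therefore sends $u_j$ to $u_j$ for every $j<h$.

Now $a_j$ is present exactly when there is a fact $T(u_{j-1},u_j,\cdot)$. Likewise, $b_j$ is present exactly when there is a fact $T(u_{j-1},\cdot,u_j)$, and $\ell_j$ is present exactly when such a fact exists and its middle value has a loop. Hence $x_j=y_j$ for $j<h$. The last letters agree by definition. ∎

**Lemma 6.** *The nonempty connected subinstances of $G$ can be divided into at most $4^{h+1}$ classes so that, of any two members of a class, one has a homomorphism to the other.*

*Proof.* The single loops form one class. Every other nonempty connected subinstance is specified by an interval of levels, a letter for each level in the interval, and the presence or absence of $A(u_0)$. If $A(u_0)$ is present, the interval is empty or starts at level 1. If it is absent, the interval is nonempty.

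Put two subinstances in one class if their specifications coincide after identifying the letters $\{a\}$ and $\{b,\ell\}$. The number of classes is at most
$$1+\sum_{k=0}^{h}4^k+\sum_{k=1}^{h}(h-k+1)4^k\ \le\ 1+\tfrac43\,4^h+\tfrac{16}9\,4^h\ \le\ 4^{h+1}.$$

Take two distinct members of a class other than that of the loops, and let $j$ be the first level at which they differ. One has the letter $\{a\}$ there and the other has $\{b,\ell\}$. Map the first to the second as follows. Fix $u_{j-1}$ and all values of earlier levels, send $d_j$ to $u_j$, and send $u_j$ and all values of later levels to $t_j$. Earlier facts are fixed, $a_j$ is mapped to $b_j$, and every later fact is mapped to $\ell_j$. ∎

**The workflow.** By Lemma 5, homomorphisms partially order the instances $G(x)$ for $x\in W$. So we can list $W$ as $x^1,\dots,x^n$ in such a way that $G(x^j)$ has no homomorphism to $G(x^i)$ when $i<j$.

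Read the values of $G$ as variables. Let $P_i$ have the tgds
$$Z(z)\to\exists\bar v\ G(x^i),\qquad\qquad G(x^j)\to\mathit{Err}(u_0)\quad\text{for every }j>i,$$
where $\bar v$ lists all variables of $G(x^i)$. These sets are acyclic and contain no anchored tgd. Put $w_h=P_1,\dots,P_n$ and $O=\mathit{outcomes}_{w_h}(I^*)$. We need two properties of $O$.

*(i) Every instance consisting of $I^*$ and $n$ disjoint copies of $G$, on values other than $o$, is in $O$.*

For $i<n$, let step $i$ insert the subinstance $G(x^i)$ of copy $i$. For $j>i$, the connected instance $G(x^j)$ maps to none of the components inserted so far. The tgds of $P_i$ therefore hold. Step $n$ has no tgd with head $\mathit{Err}$, and inserts all remaining facts.

*(ii) Every member of $O$ in which $\mathit{Err}$ is empty has at least $n$ facts outside $I^*$.*

In a run leading to it, $\mathit{Err}$ is empty throughout. The instance $G(x^i)$ maps to $I_i$. It does not map to $I_{i-1}$: for $i=1$ there is no $A$-fact, and for $i>1$ a tgd of $P_{i-1}$ forbids it. Thus every step adds a fact.

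**The lower bound.** Suppose that $m$ steps, applied to an instance $K_0$, have outcome set $O$. Take an instance $J$ as in (i) whose copies of $G$ avoid the values of $K_0$ and the constants of these steps. There is a run $K_0,\dots,K_m=J$.

Each connected component of $K_i\setminus I^*$ is a copy of a connected subinstance of $G$, and so has a class from Lemma 6. For each $i\ge1$ and each class that occurs in $K_i$, choose a component of that class to which all components of that class in $K_i$ map. One exists because they are finitely many and pairwise comparable. Mark the copy of $G$ that contains it. In total, at most $m\,4^{h+1}$ copies are marked.

Let $V$ be the set of values of the unmarked copies. Define $r_i$ to send each component of $K_i$ in an unmarked copy to the chosen component of its class, and to fix all other values. These maps satisfy the hypothesis of Lemma 2. Hence $I^*$ together with the marked copies is an outcome of the $m$ steps, and so belongs to $O$. By (ii),
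$$(3h+1)\,m\,4^{h+1}\ \ge\ 5^{h-1},$$
which is the stated bound. ∎

### A.9 Proof of Corollary 1

Choose $h$ so that the bound in Theorem 2 is at least $n$. Among the workflows over $\mathcal S$ with the same outcomes on $I^*$ as $w_h$, take a shortest one, say $Q_1,\dots,Q_N$. Then $N\ge n$.

Suppose that a workflow of fewer than $n$ procedures had the same outcomes on $I^*$ as $Q_1,\dots,Q_n$. Appending $Q_{n+1},\dots,Q_N$ to it would produce the outcomes of $w_h$ with fewer than $N$ procedures, a contradiction. So $Q_1,\dots,Q_n$ is the required workflow. ∎

### A.10 Proof of Proposition 6

Consider a workflow from Section A.4 and an instance $J$ over its original schema. Every static run is a dynamic run. Conversely, let $I_0,I_1,J$ be a dynamic run. The postconditions of $P_1$ mention all original attributes, so $I_1$ has them all. The visible relations are outside the scope of $P_2$, and therefore have the same attributes and contents in $I_1$ as in $J$. The tuples of a hidden relation are preserved by $P_2$, so that relation is empty in $I_1$ or is a subrelation of its content in $J$. Thus $I_1$ yields a certificate, and the reduction of Section A.6 remains correct.

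For the second assertion, start with empty unary relations $C,C',X,Y,Z,\mathit{Err}$ and apply the following procedures.

1. $P_1$ has the tgds $Z(x)\to C(x)$, $Z(x)\to C'(x)$, $C(x)\to X(x)$ and $C'(x)\to Y(x)$.
2. $P_2$ is the safe schema-alteration that requires a specified second attribute in $X$ and in $Y$.
3. $P_3$ has the tgd $X(x,v)\wedge Y(y,v)\to\mathit{Err}(v)$.
4. $P_4$ has the tgds $Z(x)\to X(x,x)$ and $Z(x)\to Y(x,x)$.

Take the two families of sets from Section A.6. In $J$, let $C$ contain the indices $p$ of the first family, and let $X$ contain the pairs $(p,u)$ with $u\in S_p$. Define $C'$ and $Y$ likewise from the second family. Leave $Z$ and $\mathit{Err}$ empty.

Suppose that disjoint sets $X_0,Y_0$ meet all members of their respective families. Let $P_1$ insert the indices. Let $P_2$ extend each $p$ in $X$ to one pair $(p,u)$ with $u\in S_p\cap X_0$, and treat $Y$ likewise. Then $P_3$ need insert nothing, and $P_4$ can insert the rest of $J$.

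Conversely, take a run $I_0,\dots,I_4=J$. The relations $C,C'$ are outside all scopes after step 1, and $X,Y$ are outside the scopes of steps 2 and 3. So every index occurs in the first attribute of $X$ or $Y$, respectively, in $I_3$. These two relations are nonempty, have both required attributes, and have their tuples preserved by $P_4$. They are therefore subrelations of $X^J$ and $Y^J$, and their second columns meet all members of the respective families. Since $\mathit{Err}$ is empty in $I_3$, these columns are disjoint.

Thus $J$ is an outcome exactly when the graph is 3-colourable. ∎
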